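# THE PATH LENGTH OF ANNEALING CHAINS WITH GENERAL ACCEPTANCE PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the total distance $\Lambda$, in variation norm, travelled by the law of the current solution during a run of simulated annealing. For any finite non-stationary chain with positive steady-state vectors and holding probabilities bounded away from 0, we bound $\Lambda$ in terms of those vectors and the holding bound alone. It follows that, under the regularity conditions of Anily and Federgruen, the law converges for every non-increasing schedule, ergodic or not, and $\Lambda$ is bounded independently of the schedule. Sharper results hold for $N$ solutions and holding probabilities of at least $1/2$. For a fixed steady-state vector we find the supremum of $\Lambda$ exactly. For Gibbs steady states and non-increasing schedules the worst case has order $N2^N$, whereas Metropolis probabilities with symmetric weights give $O(N^{12})$.

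NON-STATIONARY MARKOV CHAINS; BOUNDED VARIATION; CONVERGENCE WITHOUT ERGODICITY

## 1. Introduction and summary

> 'To travel hopefully is a better thing than to arrive' (R. L. Stevenson, *Virginibus Puerisque*, 1881).

A simulated annealing method is a Markov chain whose transition matrix changes as a control parameter is lowered. It is usually analyzed by comparing the law $\mu(k)$ of the $k$th solution with the steady-state vector $\pi(k)$ of the $k$th matrix. Anily and Federgruen (1987a,b) did this for general *acceptance probability functions* (a.p.f.'s). Their regularity conditions ensure that the vectors $\pi(k)$ trace a path of finite length. If the chain is also weakly ergodic, then $\mu(k)$ converges. Two matters are left open:

(i) the argument gives nothing when weak ergodicity fails, as they show it does for many schedules in practical use;

(ii) even when it applies, it does not say whether the path of $\mu(k)$ itself has finite length.

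This paper asks how long that path can be. With $d(\mu,\nu)=\frac12\sum_i|\mu_i-\nu_i|$, put
$$\Lambda=\sum_{k\ge1}d(\mu(k),\mu(k+1)).$$
If $\Lambda<\infty$, the law converges. Moreover, the run splits into at most $1+\Lambda/\varepsilon$ stretches, on each of which the law stays within $\varepsilon$ of its first value. Unlike a rate of convergence, such a bound can hold for all schedules at once. For problems with $N$ solutions we prove the following.

(a) *A criterion.* Fix positive vectors $\pi(k)$. All chains with these steady-state vectors, and with holding probabilities bounded away from 0, have $\Lambda<\infty$ if and only if each sequence $\pi(k)_i/(\pi(k)_i+\pi(k)_j)$ has bounded variation. The limit is then a mixture of limiting conditioned steady states (Theorem 1).

(b) *Convergence for all non-increasing schedules.* Under the assumptions of Anily and Federgruen, $\Lambda$ is bounded uniformly over these schedules. Neighborhoods need not be symmetric (Theorem 2).

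(c) *The exact worst case.* For chains with holding probabilities of at least $1/2$ and a common steady-state vector with $0<\pi_1\le\dots\le\pi_N$,
$$\sup\Lambda=\prod_{m=2}^N\Big(1+\frac{\pi_m}{\pi_1+\dots+\pi_m}\Big)-1 .$$
This equals $(N-1)/2$ for uniform $\pi$ and approaches $2^{N-1}-1$ as the components separate (Theorem 3).

(d) *General versus exponential a.p.f.'s.* Take holding probabilities of at least $1/2$, Gibbs steady states and a non-increasing schedule. The steady state travels at most $N-1$, but the worst case of $\Lambda$ has order $N2^N$ (Theorem 4). For exponential a.p.f.'s with symmetric weights, $\Lambda=O(N^{12})$ (Theorem 5).

Result (b) is consistent with the negative part of Theorem 2 in Anily and Federgruen (1987a). There, convergence in distribution means strong ergodicity, while our limit may depend on the starting solution.

Sharp cooling conditions and rates are known when the transition probabilities behave like powers of one small parameter; see Hajek (1988), Tsitsiklis (1989), Catoni (1992) and Trouvé (1996). In that setting Niemiro (1995) and Niemiro and Pokarowski (1995) describe limit laws and tail events without assuming ergodicity. The decomposition–separation theorem (see Sonin (2008)) describes the tail of every finite chain, but does not imply convergence of its law.

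The closest work concerns averaging systems. When $\pi(k)$ is constant, the density of $\mu(k)$ evolves as a cut-balanced system. Such systems converge (Hendrickx and Tsitsiklis (2013), Touri and Nedić (2014)), and Chazelle (2011) bounds path lengths in related systems. These results depend on a bounded balance ratio or a lower bound on weights, which annealing does not provide. Our first proof combines sorted partial sums, as in Hendrickx and Tsitsiklis, with the curve of Lovász and Simonovits (1990).

Section 2 sets up the model and proves two lemmas. Section 3 treats general a.p.f.'s and Section 4 exponential ones.

## 2. Notation and preliminaries

Let $X=\{1,\dots,N\}$, $N\ge2$, be the set of solutions and $f_i$ the cost of solution $i$. Candidates are generated by a stochastic matrix $G=(g_{ij})$ with $g_{ii}>0$, under which solution 1 is accessible from every solution. They are accepted with probabilities $a_{ij}(c)\in(0,1]$, where $c\in(0,1]$. Thus
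$$p_{ij}(c)=g_{ij}a_{ij}(c)\quad(j\ne i),\qquad p_{ii}(c)=1-\sum_{j\neq i}p_{ij}(c)\ge g_{ii}.\tag{1}$$
A schedule $\{c_k\}$ gives matrices $P(k)=(p_{ij}(c_k))$ and laws $\mu(k+1)=\mu(k)P(k)$, with $\mu(1)$ arbitrary. Write $P^{(m,k)}=P(m)\cdots P(k)$ and $\|A\|=\max_i\sum_j|A_{ij}|$.

It is customary to require that $a_{ij}(c)$ have a limit as $c\downarrow0$, and that for small $c$ it decrease to 0 if $f_j>f_i$ and increase to 1 if $f_j<f_i$. Our upper bounds do not use these *limit conditions*.

*Definition 1* (Anily and Federgruen). The a.p.f.'s are *regular* if the non-zero functions $p_{ij}(\cdot)$, $i\ne j$, lie in a class $F$ that is closed under sums, products and negation and has one of the following properties:

(CAM) $F\subset C^1$, $F$ is closed under differentiation, and each member changes sign finitely often;

(RCBV) each member, and each bounded quotient of members, has bounded variation on $(0,1]$.

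In both cases a bounded quotient $u/v$ with $u,v\in F$ and $v>0$ has bounded variation. Under (CAM) this holds because $u'v-uv'\in F$, so that $u/v$ is piecewise monotone.

*Definition 2.* Let $0<\delta\le\frac12$. A *$\delta$-chain* is any sequence of stochastic matrices $P(k)$ with $P(k)_{ii}\ge\delta$, together with strictly positive probability vectors $\pi(k)$ such that $\pi(k)P(k)=\pi(k)$. We put $\gamma=\delta/(1-\delta)\le1$.

Throughout, $B$ ranges over the non-empty subsets of $X$. Write $\pi[B]=\sum_{i\in B}\pi_i$, let $\pi^B$ be $\pi$ conditioned on $B$, and put
$$\Lambda_B=\sum_{k\ge1}d(\pi(k)^B,\pi(k+1)^B).$$
For positive probability vectors $p,p'$, the identity $p_i-p_i'=\sum_j(p_ip_j'-p_i'p_j)$ gives
$$d(p,p')\le\sum_{i<j}\Big|\frac{p_i}{p_i+p_j}-\frac{p'_i}{p'_i+p'_j}\Big| .\tag{2}$$
Hence all $\Lambda_B$ are finite as soon as all $\Lambda_{\{i,j\}}$ are.

Given $\pi$, let $E_B$ be the stochastic matrix that redistributes the mass in $B$ in proportion to $\pi$ and leaves the rest in place. Finally, for a probability vector $\mu$ define
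$$L_B(\mu,\pi)=\max\Big\{\sum_j\mu_jx_j:\ x\in[0,1]^X,\ \sum_j\pi_jx_j\le\pi[B]\Big\},\qquad \Psi=\sum_BL_B .$$
The choices $x=1_B$ and $x\equiv\pi[B]$ show that $\max(\mu[B],\pi[B])\le L_B\le1$. Therefore
$$2^{N-1}\le\Psi\le2^N-1.\tag{3}$$

*Lemma 1.* Let $\pi>0$, $\pi P=\pi$ and $P_{ii}\ge\delta$ for all $i$. Then $L_B(\mu P,\pi)\le L_B(\mu,\pi)$ for every $B$, and
$$\Psi(\mu,\pi)-\Psi(\mu P,\pi)\ge\gamma\, d(\mu,\mu P).$$

*Proof.* If $x$ is feasible, so is $Px$. This proves the first assertion.

Put $\nu=\mu P$, list the solutions in decreasing order of $\nu_j/\pi_j$, and let $A$ be an initial segment of the list. Then $L_A(\nu,\pi)=\nu[A]$. Write $P=\delta I+(1-\delta)P'$, where $P'$ is stochastic and preserves $\pi$. The feasible points $1_A$ and $P'1_A$ give
$$L_A(\mu,\pi)\ge\mu[A],\qquad L_A(\mu,\pi)\ge\nu[A]+\gamma(\nu[A]-\mu[A]).$$
So $L_A$ drops by at least $\gamma|\mu[A]-\nu[A]|$. Each $\mu_j-\nu_j$ is the difference of two consecutive numbers $\mu[A]-\nu[A]$. The sum of their absolute values over the initial segments is thus at least $d(\mu,\nu)$. ∎

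*Lemma 2.* For positive $\pi,\rho$ we have $L_B(\mu,\rho)-L_B(\mu,\pi)\le e_B(\pi,\rho)$, where
$$e_B(\pi,\rho)=\sum_{j\in B}(\pi_j^B-\rho_j^B)^++4\sum_{j\notin B}\big(\pi_j^{B\cup\{j\}}-\rho_j^{B\cup\{j\}}\big)^+ .$$
Moreover, $\sum_Be_B(\pi,\rho)=5\sum_Bd(\pi^B,\rho^B)$.

*Proof.* The constraint defining $L_B$ reads $\sum_jz_jx_j\le1$, with $z_j=\pi_j/\pi[B]$. Change the $z_j$ to their values under $\rho$, one at a time. Raising a coordinate cannot raise the maximum.

Suppose $z_j$ is lowered from $a$ to $b$, and let $x$ be optimal afterwards. Then $x/(1+a-b)$ was feasible before, so the gain is at most $a-b$. The point obtained by multiplying only $x_j$ by $b/a$ was also feasible before. Since $x_j\le1/b$, the gain is also at most $1/b-1/a$. Using the first estimate below 1 and the second above 1, we bound the gain by
$$\int_b^a\min(1,z^{-2})\,dz\le4\Big(\frac a{1+a}-\frac b{1+b}\Big).\tag{4}$$
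For $j\in B$ we have $z_j=\pi_j^B$ and use the bound $a-b$. For $j\notin B$ we have $z_j/(1+z_j)=\pi_j^{B\cup\{j\}}$ and use (4).

The last assertion follows by grouping the terms of the second sum according to $B\cup\{j\}$. ∎

## 3. Main results

*Theorem 1.*

(i) Every $\delta$-chain satisfies
$$\gamma\Lambda\le2^{N-1}-1+5\sum_B\Lambda_B.\tag{5}$$

(ii) Fix $\delta$ and positive vectors $\pi(k)$. Then $\Lambda<\infty$ for every $\delta$-chain with these steady-state vectors and every initial law if and only if $\Lambda_{\{i,j\}}<\infty$ for all $i,j$. This remains true if only strictly positive reversible matrices are admitted.

(iii) Suppose a $\delta$-chain has $\Lambda_{\{i,j\}}<\infty$ for all $i,j$. Then $M(m)=\lim_kP^{(m,k)}$ exists for every $m$. There are disjoint non-empty sets $C_1,\dots,C_r$ such that every row of every $M(m)$ is a mixture of the vectors $\lim_k\pi(k)^{C_a}$, $a=1,\dots,r$. They can be chosen so that $r=1$ exactly when the chain is weakly ergodic.

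*Proof.* (i) By the two lemmas,
$$\gamma\,d(\mu(k),\mu(k+1))\le\Psi(\mu(k),\pi(k))-\Psi(\mu(k+1),\pi(k+1))+5\sum_Bd(\pi(k)^B,\pi(k+1)^B).$$
Sum over $k$ and use (3).

(ii) Sufficiency follows from (2) and (5). For necessity, start at $i$ and take
$$P(k)=\tfrac12I+\tfrac12(1-2^{-k})E_{\{i,j\}}+2^{-k-1}E_X,$$
with the matrices $E$ formed from $\pi(k)$. Then $t_k=\mu(k)[\{i,j\}]\ge\frac12$ for all $k$, and
$$2\mu(k+1)_i-\mu(k)_i=t_k\,\pi(k)^{\{i,j\}}_i+O(2^{-k}).\tag{6}$$
If $\Lambda<\infty$, both $t_k$ and the left side have bounded variation. Hence so does $\pi(k)_i^{\{i,j\}}$.

(iii) Part (i), applied from time $m$, shows that $M(m)$ exists. Let $M(k)\to M$ along a subsequence. From $M(m)=P^{(m,k-1)}M(k)$ we obtain $M(m)=M(m)M$, and then $M=M^2$.

Let $C_1,\dots,C_r$ be the recurrent classes of $M$, with steady-state vectors $\nu^1,\dots,\nu^r$. The rows of $M(m)$ are $M$-invariant, so they are mixtures of the $\nu^a$. Likewise, the rows of $M$ indexed by $C_a$ equal $\nu^a$. In particular, all $M(m)$ have identical rows if and only if $r=1$.

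It remains to identify $\nu^a$. Let $C=C_a$ and $i\in C$, and start the chain at time $m$ from $\pi(m)^C$. We have $L_{\{i\}}(\pi^C,\pi)=\pi_i^C$ and $\mu_i\le L_{\{i\}}(\mu,\pi)$. The lemmas therefore give
$$\big(\pi(m)^CM(m)\big)_i\le\pi(m)_i^C+\sum_{k\ge m}e_{\{i\}}(\pi(k),\pi(k+1)).$$
The series converges. Letting $m\to\infty$ along the subsequence yields $\nu^a_i\le\lim_m\pi(m)^C_i$. Both sides are probability vectors on $C$, so they are equal. ∎

*Example 1.* Bounded variation of $\pi(k)$ itself is not enough. Let $\pi(k)$ be proportional to $(1,\,2^{-k}r_k,\,2^{-k}(1-r_k))$, where $r_k$ alternates between $1/3$ and $2/3$. Then $\Lambda_X<\infty$. By (6), however, the law of the chain constructed above for the pair $\{2,3\}$ does not converge.

*Theorem 2.* For regular a.p.f.'s, $\Lambda$ is bounded uniformly over all non-increasing schedules and all initial laws. In particular, $\mu(k)$ converges. If $G$ is irreducible, the limit has the form given in Theorem 1(iii).

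*Proof.* We use the Markov chain tree theorem (Freidlin and Wentzell (1984), Chapter 6). It states that the steady-state vector of an irreducible matrix is proportional to $(\tau_i)$, where $\tau_i$ is the sum, over spanning trees directed towards $i$, of the product of the transition probabilities on the arcs.

If $G$ is irreducible, the $\tau_i(c)$ are positive members of $F$. So $\tau_i/(\tau_i+\tau_j)$ has bounded variation on $(0,1]$. This variation bounds $\Lambda_{\{i,j\}}$ for every non-increasing schedule, and Theorem 1 applies.

In general, let $\omega(c)$ be the product of all non-zero $p_{ij}(c)$, $i\neq j$. Add $\varepsilon\omega(c)$ to each $p_{1j}(c)$, $j\ne1$, at the expense of $p_{11}(c)$. For small $\varepsilon>0$ the new matrix is irreducible and its diagonal entries are at least $\frac12\min_ig_{ii}$. A tree has at most one arc leaving 1, so the new tree sums are $\tau_i+\varepsilon\tilde\tau_i$. Each $\tau_i$ and $\tilde\tau_i$ is either identically zero or a positive member of $F$, and $\tilde\tau_i/\omega$ is bounded.

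Fix $i,j$, and let $u,v$ be two of the non-zero functions among $\tau_i,\tau_j,\varepsilon\tilde\tau_i,\varepsilon\tilde\tau_j$. The variation of $u/(u+v)$ is bounded independently of $\varepsilon$. Indeed, either $\varepsilon$ does not appear in the quotient, or the quotient or its complement equals $\varepsilon t/(1+\varepsilon t)$ with $t$ of the form $\tilde\tau/\tau$. Such a $t$ is bounded, because $\omega\le\tau$, and so has bounded variation.

Applying (2) to the normalized vector of these at most four functions bounds $\Lambda_{\{i,j\}}$ independently of $\varepsilon$ and of the schedule. Now apply (5), and let $\varepsilon\downarrow0$ in each partial sum of $\Lambda$. ∎

The exponential term in (5) is not an artifact of the proof. For a positive probability vector $\pi$ put
$$W_m=\pi_1+\dots+\pi_m,\qquad\kappa_0=\tfrac12,\qquad\kappa_m=\kappa_{m-1}(1+\pi_m/W_m),$$
so that $\kappa_1=1$.

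*Theorem 3.* Number the solutions so that $\pi_1\le\dots\le\pi_N$. The supremum of $\Lambda$ over all initial laws and all $\frac12$-chains with $\pi(k)\equiv\pi$ is $\kappa_N-1$. Reversible matrices suffice to approach it.

*Proof. Upper bound.* Put $u_m=\kappa_{m-1}/W_m$, so that $\pi_mu_m=\kappa_m-\kappa_{m-1}$. Then
$$\frac{u_{m+1}}{u_m}=\frac{W_m+\pi_m}{W_m+\pi_{m+1}}\in\Big[\frac{\pi_m}{\pi_{m+1}},\,1\Big].$$
Thus $u_m$ is non-increasing and $\pi_mu_m\ge\pi_1u_1=\frac12$. With $W_0=0$, it follows that for $i\le j$,
$$\sum_{l\le j,\ l\ne i}\pi_lu_{\max(i,l)}=W_{i-1}u_i+\kappa_j-\kappa_i=\kappa_j-2\pi_iu_i\le\kappa_j-1.\tag{7}$$
For $h\in\mathbb R^X$ define
$$\Gamma(h)=\sum_{i<j}\pi_i\pi_ju_j|h_i-h_j| .$$

Consider any ranking of $X$. Put $\varepsilon_{il}=1$ if $i$ ranks above $l$ and $\varepsilon_{il}=-1$ otherwise, and let $b_i=\sum_{l\ne i}\varepsilon_{il}\pi_lu_{\max(i,l)}$. Then $\sum_i\pi_ib_ih_i\le\Gamma(h)$, with equality if the ranking sorts $h$ in non-increasing order. If $i<j$ are adjacent in the ranking, then $\varepsilon_{il}=\varepsilon_{jl}$ for all other $l$. By (7),
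$$\varepsilon_{ij}(b_i-b_j)\ge(\pi_i+\pi_j)u_j-\sum_{l<j,\ l\ne i}\pi_l(u_{\max(i,l)}-u_j)\ge W_ju_j-(\kappa_{j-1}-1)=1 .$$
So $b_i-b_j\ge1$ whenever $i$ ranks above $j$.

Let $P$ preserve $\pi$ and have $P_{ii}\ge\frac12$. Its reversal $P^*_{ji}=\pi_iP_{ij}/\pi_j$ maps the density $h=\mu/\pi$ to the density of $\mu P$. We claim that for $h\ge0$,
$$\Gamma(h)\ge\Gamma(P^*h)+\tfrac12\sum_i\pi_i|h_i-(P^*h)_i|.\tag{8}$$

First let $h=1_A$. Then $h'=P^*h$ is at least $\frac12$ on $A$ and at most $\frac12$ elsewhere. Choose a ranking that sorts $h'$ and puts $A$ on top. Then $\Gamma(h)-\Gamma(h')\ge\sum_ib_i\pi_i(h_i-h'_i)$. The numbers $\pi_i(h_i-h_i')$ are non-negative on $A$, non-positive elsewhere, and sum to zero. Since $b_i-b_j\ge1$ for $i\in A$ and $j\notin A$, (8) follows.

For general $h\ge0$ we have $\Gamma(h)=\int_0^\infty\Gamma(1_{\{h>t\}})\,dt$, while the right side of (8) is a seminorm in $h$. This proves the claim.

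Summing (8) along the chain gives $\Lambda\le\Gamma(\mu(1)/\pi)$. For a point mass this is at most $\kappa_N-1$, by (7) with $j=N$. Convexity extends the bound to every $\mu(1)$.

*Lower bound.* Call a finite sequence $w$ of matrices $E_{\{i,j\}}$ a *program*. Let $\ell(\mu,w)$ be the length of the path it produces from $\mu$. Each $E_{\{i,j\}}$ is the limit of the powers of the reversible matrix $\frac12(I+E_{\{i,j\}})$, and inserting points does not shorten a path. So it suffices to construct long programs.

The same approximation and the upper bound give $\ell(\mu,w)\le2^{N-1}$ for probability vectors $\mu$. Since $\ell(\cdot,w)$ is a seminorm,
$$|\ell(\mu,w)-\ell(\nu,w)|\le2^Nd(\mu,\nu)\qquad\text{for all }w\text{ and }\pi.\tag{9}$$

We prove the following by induction on $m$.

$(*)$ Let $m<j$, $E=E_{\{1,\dots,m,j\}}$ and $\eta>0$. There is a program $w$, with product within $\eta$ of $E$, such that
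$$\ell(\mu,w)\ge\kappa_m|(\mu E)_j-\mu_j|-\eta$$
for every probability vector $\mu$ proportional to $\pi$ on $\{1,\dots,m\}$.

For $m=1$ take $w=E$. For $m\ge2$ put $E'=E_{\{1,\dots,m-1,j\}}$ and $E''=E_{\{1,\dots,m\}}$. The two sets overlap, so $(E'E'')^n\to E$. Apply $E'$ and $E''$ alternately, $n$ times each. Every intermediate vector is proportional to $\pi$ on $\{1,\dots,m-1\}$.

Coordinate $j$ changes only under $E'$, and coordinate $m$ only under $E''$. As $n\to\infty$, their net changes tend, uniformly in $\mu$, to
$$t=(\mu E)_j-\mu_j\qquad\text{and}\qquad-t\pi_m/W_m .$$
Fix a large $n$, and replace $E'$ and $E''$ by sufficiently accurate programs from the induction hypothesis. By (9), the resulting length is at least $\kappa_{m-1}|t|(1+\pi_m/W_m)-\eta$. This proves $(*)$.

Now start at solution 1 and apply $(*)$ with $j=m+1$, for $m=1,\dots,N-1$ in turn. Up to an arbitrarily small error, the final law is $\pi$ and the length is at least
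$$\sum_{m=1}^{N-1}\kappa_m\pi_{m+1}/W_{m+1}=\kappa_N-1 .\qquad∎$$

If all ratios $\pi_{m+1}/\pi_m$ tend to infinity, then $\kappa_m\to2^{m-1}$. The term $2^{N-1}-1$ in (5) is therefore best possible when $\delta=\frac12$. As in the Tower of Hanoi, each additional light solution turns one transfer of mass into two.

We turn to methods with *Gibbs steady states*,
$$\pi(k)_i\propto q_i\exp(-f_i/c_k),\qquad q_i>0.\tag{10}$$
Say that $G$ has *symmetric weights* if $g_{ij}=Q_{ij}/q_i$, with $Q$ symmetric and $q_i=\sum_lQ_{il}$. The *exponential* (Metropolis) a.p.f.'s are $a^M_{ij}(c)=\min\{1,\exp((f_i-f_j)/c)\}$. With symmetric weights, (10) holds for all a.p.f.'s of the form
$$a_{ij}(c)=\sigma_{ij}(c)\,a_{ij}^M(c),\qquad0<\sigma_{ij}=\sigma_{ji}\le1\tag{11}$$
(compare Hastings (1970)).

*Theorem 4.*

(i) A $\delta$-chain satisfying (10) with a non-increasing schedule has $\Lambda_X\le N-1$ and $\gamma\Lambda\le5N2^{N-1}$. No regularity is required.

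(ii) For every $N\ge2$ and $\eta>0$ there is an annealing method with
$$\Lambda\ge(N+1)2^{N-2}-1-\eta$$
from some starting solution. It has symmetric weights, $g_{ii}\ge\frac12$, and a non-increasing schedule tending to 0. Its a.p.f.'s have the form (11) with polynomial $\sigma_{ij}$, are regular, and satisfy the limit conditions.

*Proof.* (i) List $B$ in order of increasing cost. The $\pi(k)^B$-mass of each initial segment is non-decreasing in $k$. The partial-sum inequality used in Lemma 1 then gives $\Lambda_B\le|B|-1$. Since $\sum_B(|B|-1)=(N-2)2^{N-1}+1$, the result follows from (5).

(ii) Take $f_i=i$ and $q_i=\exp(-K(N+1-i)^2)$, with $K$ large. Let all $Q_{ij}$, $i\ne j$, equal a positive constant so small that $Q_{ii}=q_i-\sum_{j\ne i}Q_{ij}\ge q_i/2$.

For $r=N,N-1,\dots,1$, stage $r$ uses $1/c=2K(N-r+\frac34)$. Its steady-state vector is proportional to $\exp(-K(i-r-\frac14)^2)$. As $K\to\infty$, the ratios of successive sorted components tend to infinity. The heaviest solution is $r$, and for $r<N$ the second heaviest is $r+1$.

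In stage $N$, use the program from Theorem 3. It has length $2^{N-1}-1-o(1)$ and ends within $o(1)$ of the point mass at $N$.

Stage $r<N$ begins within $o(1)$ of the point mass at $r+1$, and hence within $o(1)$ of $\pi^{X\setminus\{r\}}$. Sort the solutions by weight and use $(*)$ with $m=N-1$. By (9), the length is at least $2^{N-2}-o(1)$, and the stage ends within $o(1)$ of the point mass at $r$. The total length is at least $(N+1)2^{N-2}-1-o(1)$. Fix $K$ and these programs.

If $\sigma_{ij}=1$ for one pair and all other $\sigma$'s vanish, the powers of (1) converge to $E_{\{i,j\}}$. So each factor of the programs can be replaced by a finite block of iterations, with arbitrarily small loss. The length of this finite run is continuous in the values of $c$ and $\sigma$ used. We may therefore give the blocks strictly decreasing values of $c$ and make every $\sigma_{ij}$ positive.

Interpolate these values by continuous functions from $[0,1]$ to $(0,1]$ that equal 1 at 0. Replace the functions by their Bernstein polynomials of high degree, and continue the schedule in any way that decreases to 0. The limit conditions hold. The $p_{ij}$ lie in the class of finite real combinations of functions $c^ne^{-b/c}$ ($n\in\mathbb Z$, $b\ge0$), which satisfies (CAM). ∎

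The a.p.f.'s just constructed are monotone near $c=0$, as the limit conditions require, but they oscillate for larger $c$.

## 4. Exponential acceptance probabilities

The long paths above come from the freedom to choose $\sigma_{ij}(c)$. They disappear when $\sigma_{ij}\equiv1$. In this section $C$ denotes absolute constants.

*Theorem 5.* For exponential a.p.f.'s with symmetric weights and $g_{ii}\ge\frac12$, we have $\Lambda\le CN^{12}$ for all costs, all non-increasing schedules and all initial laws.

*Proof.* Put $\beta=1/c$, write $P=I+A$ for the matrix (1), and let a dot denote $d/d\beta$. Let
$$\Phi(\mu,\beta)=\sum_{l\ge0}d(\mu P^l,\mu P^{l+1})$$
be the length that would remain if the control parameter were frozen. Since $P$ is irreducible and aperiodic, the series converges locally uniformly in $\beta$, and $\Phi$ is continuous. We bound $\Phi$ and then its growth in $\beta$.

*Step 1: the frozen chain.* The matrix $P$ is reversible, with eigenvalues in $[0,1]$. The increments of the sequence $(\mu P^l)_j$ are combinations of at most $N-1$ geometric sequences with ratios in $[0,1)$. By Descartes' rule they change sign at most $N-2$ times. (A zero eigenvalue affects only the first increment.) Each coordinate is thus monotone on each of at most $N-1$ intervals, and $2\Phi\le N^2$.

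The terms of $\Phi$ are non-increasing in $l$. Hence
$$\|P^lA\|\le\frac{N^2}{l+1},\qquad\|P^lA^2\|\le\frac{4N^4}{(l+1)^2},\tag{12}$$
where the second bound follows from the first by splitting $P^l$ in two.

*Step 2: reduction to a resolvent.* For $m\ge1$ put $T=I-mA$ and $R=T^{-1}$. We claim that for any matrix $H$,
$$\Big\|\sum_{l=0}^{m-1}P^lHP^{m-1-l}\Big\|\le CN^4m\|RHR\|.\tag{13}$$
Let $Y=RHR$, $n=\lceil m/2\rceil$ and $S=\sum_{l<n}P^lYP^{m-1-l}$. The terms of (13) with $l<n$ sum to $TST$. Telescoping gives $AS-SA=P^nYP^{m-n}-YP^m$, so
$$TST=ST^2-m(P^nYP^{m-n}-YP^m)T .$$
Every power $P^p$ to the right of $Y$ has $p+1\ge m/2$. For such $p$, (12) gives $\|P^pT\|\le3N^2$ and $\|P^pT^2\|\le21N^4$. Thus $\|TST\|\le27N^4m\|Y\|$. The terms with $l\ge n$ are treated in the same way, with left and right exchanged.

*Step 3: the derivative of the resolvent.* For each solution $i$, and each edge $e=\{i,j\}$ with $i\ne j$ and $Q_{ij}>0$, put
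$$y_i=\log q_i-\beta f_i,\qquad x_e=\log Q_{ij}-\beta\max(f_i,f_j).$$
Then $P_{ij}=\exp(x_e-y_i)$. Consider the list of affine functions of $\beta$ consisting of 0 and all differences $x_e-y_i$, whether or not $i\in e$. It has at most $N^3$ entries. Summing over pairs of entries, define
$$\theta(\beta)=\sum_{\xi,\zeta}|\dot\xi-\dot\zeta|\,e^{-|\xi-\zeta|/4}.$$
Each term has integral at most 8 over $\mathbb R$, so $\int\theta\le8N^6$.

Fix $m\ge1$ and $\beta_0$. Let $\zeta$ be an entry nearest to $-\log m$ at $\beta_0$. Then, at $\beta_0$,
$$|\xi+\log m|\ge|\xi-\zeta|/2\qquad\text{for every entry }\xi.\tag{14}$$
Put $v=-\dot\zeta$ and $H=\dot A+vA$. We claim that at $\beta_0$,
$$|v|/m\le\theta,\qquad m\|RHR\|\le3\theta.\tag{15}$$
The first inequality follows from (14) with $\xi=0$. For the second, let $s=me^{v(\beta-\beta_0)}$. Then $mRHR$ is the derivative of $(I-sA)^{-1}$ at $\beta_0$.

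Form a network on $X\cup\{o\}$. Give each edge $e$ the log-conductance $\lambda_e=x_e$, and each new edge $io$ the log-conductance $\lambda_{io}=y_i-\log s$. Choose a spanning tree with probability proportional to the product of its conductances. We use two standard facts (Lyons and Peres (2016), Chapter 4).

First, the last edge of the tree path from $i$ to $o$ has the same law as the edge by which the network walk from $i$ first enters $o$. So it is $jo$ with probability $((I-sA)^{-1})_{ij}$.

Second, the indicators that distinct edges $e,e'$ lie in the tree have covariance $-J(e,e')J(e',e)$. Here $J(e,e')$ is the current through $e'$ when a unit current is sent between the ends of $e$. It satisfies $|J|\le1$ and $J(e,e')e^{-\lambda_{e'}}=J(e',e)e^{-\lambda_e}$. The covariance therefore has absolute value at most $e^{-|\lambda_e-\lambda_{e'}|}$.

Let $Z$ be the sum of $\dot\lambda_e$ over the edges of the tree. The logarithmic derivative of the probability of a tree is $Z-\mathbb EZ$. All trees have the same number of edges, so
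$$\operatorname{Var}Z=-\sum_{\{e,e'\}}\operatorname{Cov}(e,e')(\dot\lambda_e-\dot\lambda_{e'})^2.$$
Consequently
$$m\|RHR\|\le\mathbb E|Z-\mathbb EZ|\le\sum_{\{e,e'\}}|\dot\lambda_e-\dot\lambda_{e'}|\,e^{-|\lambda_e-\lambda_{e'}|/2}.$$
For two old edges, or two new edges, $\lambda_e-\lambda_{e'}$ is a difference of entries of the list. Each of these two kinds of pair contributes at most $\theta$ in total. For an old and a new edge the difference is $\xi+\log s$ for an entry $\xi$, and its derivative is $\dot\xi-\dot\zeta$. By (14), these pairs also contribute at most $\theta$. This proves (15).

*Step 4: turning points.* At $\beta_0$, take for each $j$ the endpoints $0=l_0<\dots<l_p=\infty$, $p\le N-1$, of intervals on which $(\mu P^l)_j$ is monotone in alternating directions.

At an interior endpoint $m$ the two adjacent increments have weakly opposite signs. Hence $|(\mu P^{m-1}A)_j|\le|(\mu P^{m-1}A^2)_j|\le4N^4/m^2$. Also,
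$$\frac d{d\beta}P^m=\sum_{l<m}P^lHP^{m-1-l}-vmP^{m-1}A .$$
By (13) and (15), the derivative of $(\mu P^m)_j$ at $\beta_0$ is at most $CN^4\theta$ in absolute value. At $l_0=0$ the derivative vanishes. At $l_p=\infty$ it is $\dot\pi_j=\sum_i\pi_i\pi_j(\dot y_j-\dot y_i)$, which is at most $\theta$ in absolute value.

Keep these endpoints fixed. For every $\beta$, the variation of the $j$th coordinate is at least $\sum_r|(\mu P^{l_r})_j-(\mu P^{l_{r-1}})_j|$, with equality at $\beta_0$. Summing over $j$ gives
$$\Phi(\mu,\beta_0)-\Phi(\mu,\beta_0-\varepsilon)\le CN^6\theta(\beta_0)\varepsilon+o(\varepsilon),\qquad\varepsilon\downarrow0 .$$
This holds at every $\beta_0$, and $\Phi$ and $\theta$ are continuous. Therefore
$$\Phi(\mu,\beta')-\Phi(\mu,\beta)\le CN^6\int_\beta^{\beta'}\theta\qquad(\beta\le\beta').$$

Finally, with $\beta_k=1/c_k$,
$$d(\mu(k),\mu(k+1))=\Phi(\mu(k),\beta_k)-\Phi(\mu(k+1),\beta_k).$$
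Summing over $k$ gives $\Lambda\le N^2/2+8CN^{12}$. ∎

We have not tried to optimize the exponent 12, and we do not know the best one.
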